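\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\M}{\bm{M}}
\newcommand{\T}{\bm{T}}
\newcommand{\I}{\bm{I}}
\newcommand{\p}{\bm{p}}
\newcommand{\x}{\bm{x}}
\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator*{\maximize}{maximize}
\DeclareMathOperator{\med}{med}

\begin{document}

\title{Nonconvex Sum-Rate Maximization Under Per-User Power Constraints: A Fully Polynomial-Time Approximation Scheme for Interference Matrices With a Nonnegative Quasi-Inverse}
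\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study weighted sum-rate maximization with affine interference and per-user power constraints. The known inverse Z-matrix and quasi-inverse tests certify tractability by making the rate region convex. We show that convexity is not needed. If the interference matrix $\M$ has a nonnegative quasi-inverse $(\I+\M)^{-1}\M$, the problem has a fully polynomial-time approximation scheme for all noise powers, power budgets, and weights. This class contains every instance certified by those tests, as well as instances with nonconvex rate regions and exponentially many local maxima. The proof shows that a relaxation keeping one two-dimensional distribution per user is exact. The condition holds whenever $\M^2\le\M$ entrywise. In cell-less networks with conjugate beamforming, Rayleigh fading, power-law path loss, bounded shadowing, uniform coverage, and no pilot contamination, it holds once the antenna density exceeds a constant multiple of the user density, whatever the size of the network.
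\end{abstract}

\section{Introduction}
Choosing transmit powers to maximize a weighted sum of rates is a basic task in wireless resource allocation. In massive MIMO and cell-less networks, the rates are usually evaluated with the use-and-then-forget (UatF) bound \cite{marzetta16,ngo17}. The problem is strongly NP-hard in general \cite{luo08}. General-purpose global solvers \cite{qian09,matthiesen20} therefore have no polynomial running-time guarantee, while fast methods such as the weighted minimum mean-square error method \cite{shi11} seek only stationary points.

One way around this difficulty is to identify networks whose achievable rate region is convex. Cavalcante, Piotrowski, and Sta\'nczak \cite{cavalcante25} observed that the self-interference in the UatF bound favors convexity, and Kuroda and Cavalcante \cite{kuroda26} built a globally convergent algorithm on this observation. Their evidence for convexity comes from networks with three users. We ask whether global optimization remains tractable in large networks and when convexity fails.

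\subsection{Known tractable classes and their limitations}
We consider the problem
\begin{align}
\label{eq.P}\tag{P}
\maximize_{\p\in[\bm0,\bar\p]}\ \Phi(\p):=\sum_{n\in\mathcal N}w_nr_n(\p),
\end{align}
where $\mathcal N:=\{1,\ldots,N\}$ is the set of users and
\begin{align*}
r_n(\p):=\log\left(1+\frac{p_n}{u_n+(\M\p)_n}\right).
\end{align*}
Here $\M\in\real_+^{N\times N}$ is the interference matrix, whose diagonal models self-interference. The vectors $\bm u,\bar\p,\bm w\in\real_{++}^N$ contain the noise powers, budgets, and weights. This is the uplink UatF model for beamformers that do not depend on $\p$.

The rate region $\mathcal R:=\{\bm r(\p)\mid\p\in[\bm0,\bar\p]\}$ is the spectral radius constraint set \cite{friedland08,cavalcante25}
\begin{align}
\nonumber
\mathcal R&=\{\bm r\in\real_+^N\mid\varrho(e^{\bm r}-\bm1)\le1\},\\
\label{eq.Ml}
\varrho(\bm s)&:=\max_{l\in\mathcal N}\rho(\mathrm{diag}(\bm s)\M_l),\quad
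\M_l:=\M+\bm u\bm e_l^\tp/\bar p_l.
\end{align}
Two matrix tests certify that $\mathcal R$ is convex. The first asks every $\M_l$ to be an inverse Z-matrix \cite{cavalcante25}, and it is the sufficient condition used in \cite{kuroda26}.\footnote{The convergence theorem in \cite{kuroda26} assumes that $\bm r\mapsto\varrho(e^{\bm r}-\bm1)$ is convex. This already forces $\varrho$ to be convex, because $\varrho(\bm r)=\lim_{t\downarrow0}\varrho(e^{t\bm r}-\bm1)/t$ by homogeneity and continuity.} The second, which is weaker, asks every $\M_l$ to have a nonnegative quasi-inverse \cite{tan11,zheng14}.

Both tests involve the noise powers and budgets, and both fail in networks of large spatial extent (Remark~\ref{rem.oldtests}). Moreover, $\mathcal R$ itself can be nonconvex for any number of antennas (Example~\ref{ex.nonconvex}).

\subsection{Main contributions}
Our first contribution is to solve Problem~\eqref{eq.P} without convexity. We assume only that $\M$ itself has a nonnegative quasi-inverse. This condition takes one matrix inversion to check, does not involve $\bm u$, $\bar\p$, or $\bm w$, and is implied by each of the two tests (Lemma~\ref{lem.sufficient}).

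Under this condition, Sect.~\ref{sect.relax} shows that a relaxation over local probability distributions is exact (Theorem~\ref{thm.exact}). The same theorem shows that every time-sharing schedule is dominated by one in which the interference levels of all users rise together. Sect.~\ref{sect.alg} derives our main result: an algorithm that attains a fraction $1-\epsilon$ of the global optimum in time polynomial in the input length and $1/\epsilon$ (Theorem~\ref{thm.fptas}). It applies whenever $\M^2\le\M$, and this inequality cannot be relaxed by any constant factor unless $\mathrm P=\mathrm{NP}$ (Proposition~\ref{prop.hard}). Sect.~\ref{sect.bracket} adds an inexpensive iteration that brackets all stationary points.

Our second contribution is to derive the condition from a propagation model. For conjugate beamforming, under the model of Sect.~\ref{sect.model} and Assumption~\ref{asmp.geo}, a constant ratio of antenna density to user density suffices for all network sizes and budgets (Theorem~\ref{thm.geo}).

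These are complexity results. The linear programs in the algorithm are large, the constants are not optimized, and we report no numerical experiments.

\subsection{Relation to existing studies}
\subsubsection*{Power control}
Quasi-inverses were applied to sum-rate maximization by Tan, Chiang, and Srikant \cite{tan11} and by Zheng and Tan \cite{zheng14}. We borrow their idea of expressing interference through total received power, but we use it to obtain an order structure instead of a convex rate region. Time sharing is known to close the duality gap in spectrum management \cite{yu06,luo08}, although evaluating the dual function still requires a global maximization. Huang, Berry, and Honig \cite{huang06} used monotone updates of powers and prices. Their result for arbitrarily many users requires utilities with relative risk aversion between one and two, which excludes the rate function.

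\subsubsection*{Submodular optimization and stochastic orders}
Relaxations over marginal distributions are exact for submodular minimization, because all marginals can be coupled through their quantile functions \cite{thapper12,bach19}. We use this coupling, but those results do not apply directly. In general, $\Phi$ is not supermodular in $\p$. Under our condition it is supermodular in $(\I+\M)\p$, but in these variables the feasible set need not be a lattice. We overcome this obstacle with Strassen's theorem \cite{strassen65}, which lets us spread out the interference of a user while respecting its power constraint. The argument is related in spirit to comonotone improvement in risk sharing \cite{landsberger94}.

\section{Mathematical preliminaries}
\subsection{Notation and definitions}
We write $\real_+$ and $\real_{++}$ for the nonnegative and positive reals. Inequalities between vectors or matrices are entrywise, as is the exponential of a vector, and $[\bm a,\bm b]:=\{\x\mid\bm a\le\x\le\bm b\}$. The symbols $\bm e_l$, $\bm1$, $\rho$, and $\med$ denote the $l$th unit vector, the all-ones vector, the spectral radius, and the median of three numbers. An \emph{inverse Z-matrix} is an invertible matrix whose inverse has nonpositive off-diagonal entries.

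A \emph{polynomial-time approximation scheme} (PTAS) takes a rational instance and $\epsilon\in(0,1)$, and returns a feasible point with at least $1-\epsilon$ times the optimal value. Its running time is polynomial in the input length for each fixed $\epsilon$. It is \emph{fully polynomial} (an FPTAS) if the time is also polynomial in $1/\epsilon$.

For $x,p\ge0$, let
\begin{align}
\label{eq.phi}
\phi_n(x,p):=\log(u_n+x+p)-\log(u_n+x),
\end{align}
so that $r_n(\p)=\phi_n((\M\p)_n,p_n)$. Differentiation shows that $\phi_n(\cdot,p)$ is convex and nonincreasing.

\subsection{Quantile functions and the increasing concave order}
For a bounded random variable $X$, let
$$Q_X(\tau):=\inf\{t\mid\Pr(X\le t)\ge\tau\},\quad\tau\in(0,1),$$
and let $L_X(\tau):=\int_0^\tau Q_X$ for $\tau\in[0,1]$. The function $Q_X$ is nondecreasing and left-continuous, and it has the law of $X$ when $\tau$ is uniform on $(0,1)$. We use the following standard results.

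\begin{fact}[{\cite{strassen65}, \cite[Sect.~4.A]{shaked07}}]
\label{fact.order}
Let $X$ and $X'$ be bounded random variables.
\begin{enumerate}
\item[(i)] $L_X(\tau)$ is the minimum of $E[ZX]$ over random variables $Z\in[0,1]$ with $E[Z]=\tau$. The minimum is attained by a function of $X$.
\item[(ii)] $L_{X'}\le L_X$ on $[0,1]$ if and only if the laws of $X$ and $X'$ have a coupling with $E[X'\mid X]\le X$.
\end{enumerate}
\end{fact}

Weak convergence of laws implies almost everywhere convergence of their quantile functions. Hence, for laws on a fixed compact interval, $L_X(\tau)$ and $\int_0^1L_X$ are weakly continuous.

\subsection{Matrices with a nonnegative quasi-inverse}
\begin{assumption}
\label{asmp.main}
The matrix $\M\in\real_+^{N\times N}$ has a nonnegative quasi-inverse; i.e., $\I+\M$ is invertible and
$$\T:=(\I+\M)^{-1}\M=\I-(\I+\M)^{-1}\ge\bm0.$$
\end{assumption}

The next lemma collects the consequences that we need. Part (iii) is a version of the path-product inequality for inverse M-matrices \cite{johnson11}.

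\begin{lemma}
\label{lem.basic}
Under Assumption~\ref{asmp.main}, the following hold:
\begin{enumerate}
\item[(i)] $\rho(\T)<1$, and $\x=\M\p\Leftrightarrow\x=\T(\x+\p)$;
\item[(ii)] $\bm C\M$ has a nonnegative quasi-inverse for every diagonal matrix $\bm C$ with $\bm0\le\bm C\le\I$; and
\item[(iii)] $M_{nk}M_{kj}\le(1+M_{kk})M_{nj}$ for all $n,k,j\in\mathcal N$. In particular, $\M^2\le(N+\mathrm{tr}\,\M)\M$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The positive vector $\bm\xi:=(\I+\M)\bm1$ satisfies $\T\bm\xi=\bm\xi-\bm1<\bm\xi$, so $\rho(\T)<1$. The equivalence follows from $\x-\T(\x+\p)=(\I+\M)^{-1}(\x-\M\p)$.

(ii) We have $\I+\M\bm C=(\I+\M)(\I-\T(\I-\bm C))$ and $\bm0\le\T(\I-\bm C)\le\T$. Thus $\I+\M\bm C$ is invertible, and
\begin{align}
\label{eq.series}
(\I+\M\bm C)^{-1}\M=\sum_{j\ge0}(\T(\I-\bm C))^j\T\ge\bm0.
\end{align}
Multiplying on the left by $\bm C$ gives $(\I+\bm C\M)^{-1}\bm C\M\ge\bm0$.

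(iii) For $\bm C=\bm e_k\bm e_k^\tp$, the left-hand side of \eqref{eq.series} is $\M-\M\bm e_k\bm e_k^\tp\M/(1+M_{kk})$. This proves the first claim, and summing over $k$ proves the second.
\end{proof}

By (iii) with $j=n$, users that interfere with each other must also have self-interference. Assumption~\ref{asmp.main} is therefore suited to models such as the UatF bound, rather than to the classical model with zero diagonal.

\begin{lemma}
\label{lem.sufficient}
Let $\M\in\real_+^{N\times N}$. Each of the following implies Assumption~\ref{asmp.main}:
\begin{enumerate}
\item[(i)] $\M^2\le\M$;
\item[(ii)] $\M$ is an inverse Z-matrix;
\item[(iii)] every $\M_l$ in \eqref{eq.Ml} has a nonnegative quasi-inverse;
\item[(iv)] every $\M_l$ in \eqref{eq.Ml} is an inverse Z-matrix.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app.sufficient}.
\end{proof}

\section{Proposed method}
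We first replace the power vector by one probability distribution per user and prove that the optimal value does not change. We then discretize these distributions to obtain linear programs, from which a single power vector is recovered.

\subsection{Reformulation to a problem over local distributions}
\label{sect.relax}
Since the algorithm will fix some of the powers, we work here with an arbitrary nonempty box $\mathcal B=[\bm a,\bm b]\subset\real_+^N$.

\begin{definition}
A \emph{schedule} is a measurable mapping $\p\colon(0,1)\to\mathcal B$. Its mean powers and mean rates are $\int_0^1p_n(\tau)d\tau$ and $\int_0^1r_n(\p(\tau))d\tau$. It is \emph{ordered} if every coordinate of $\M\p(\tau)$ and of $(\I+\M)\p(\tau)$ is nondecreasing in $\tau$.
\end{definition}

\begin{definition}
A \emph{local model} specifies, for each $n\in\mathcal N$, the law of a bounded random pair $(X_n,P_n)\in\real_+\times[a_n,b_n]$. Its mean powers and mean rates are $E[P_n]$ and $E[\phi_n(X_n,P_n)]$. With $Y_n:=X_n+P_n$, the model is \emph{consistent} if
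\begin{align}
\label{eq.consistent}
(\forall n\in\mathcal N)\quad L_{X_n}\ge\sum_{k\in\mathcal N}T_{nk}L_{Y_k}\quad\text{on }[0,1].
\end{align}
\end{definition}

The variables $X_n$, $P_n$, and $Y_n$ stand for the interference, the transmit power, and the total received power (without noise) of user $n$. A local model contains no joint law of different users. The next theorem shows that consistency nevertheless suffices to achieve its rates.

\begin{theorem}
\label{thm.exact}
Under Assumption~\ref{asmp.main}, the following hold:
\begin{enumerate}
\item[(i)] Every schedule induces a consistent local model with the same mean powers and mean rates.
\item[(ii)] For every consistent local model, there is an ordered schedule in which each user has the same mean power and at least the same mean rate.
\item[(iii)] The maximum of $\sum_nw_nE[\phi_n(X_n,P_n)]$ over consistent local models equals $\max_{\p\in\mathcal B}\Phi(\p)$.
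\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $P_n$ and $X_n$ be the $n$th coordinates of $\p$ and $\M\p$ at a uniformly distributed time. Lemma~\ref{lem.basic}(i) gives $X_n=\sum_kT_{nk}Y_k$. If $Z$ attains $L_{X_n}(\tau)$ in Fact~\ref{fact.order}(i), then $\T\ge\bm0$ yields
$$L_{X_n}(\tau)=\sum_kT_{nk}E[ZY_k]\ge\sum_kT_{nk}L_{Y_k}(\tau).$$

(ii) We proceed in three steps.

\emph{Step 1: Choice of an extremal model.} Let $\bm\xi:=\M\bm b+t(\I+\M)\bm1$, with $t>0$ so large that the given model satisfies $X_n\le\xi_n$ for every $n$. Note that
\begin{align}
\label{eq.invariant}
\T(\bm\xi+\bm b)=\M\bm b+t\M\bm1\le\bm\xi.
\end{align}
Let $\mathcal F$ be the set of consistent local models with $X_n\le\xi_n$ for all $n$, with the same mean powers as the given model, and with at least its mean rates. This set is nonempty. Its laws are supported on fixed compact rectangles and its defining conditions are weakly closed, so it is weakly compact. Choose a model $(X_n,P_n)_{n\in\mathcal N}$ in $\mathcal F$ that minimizes the continuous functional $\sum_n\int_0^1L_{X_n}$.

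\emph{Step 2: Equality holds in \eqref{eq.consistent}.} Let $X_n'$ have the law of $\sum_kT_{nk}Q_{Y_k}(\tau)$ for uniform $\tau$. Since $\T\ge\bm0$, this function of $\tau$ is nondecreasing and left-continuous, so it equals $Q_{X_n'}$. Hence
\begin{align}
\label{eq.spread}
L_{X_n'}=\sum_kT_{nk}L_{Y_k}\le L_{X_n},
\end{align}
and $0\le X_n'\le\xi_n$ by \eqref{eq.invariant}.

Fact~\ref{fact.order}(ii) provides a coupling with $E[X_n'\mid X_n]\le X_n$. Draw $(X_n,P_n)$ from its law, and then draw $X_n'$ from its conditional law given $X_n$ in this coupling, conditionally independently of $P_n$. Then
\begin{align}
\label{eq.super}
E[X_n'\mid X_n,P_n]\le X_n.
\end{align}

We claim that the model $(X_n',P_n)_{n\in\mathcal N}$ belongs to $\mathcal F$. Its powers are unchanged. Since $\phi_n(\cdot,p)$ is convex and nonincreasing, Jensen's inequality and \eqref{eq.super} give
$$E[\phi_n(X_n',P_n)\mid X_n,P_n]\ge\phi_n(X_n,P_n),$$
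so no mean rate decreases. For $Y_n':=X_n'+P_n$, inequality \eqref{eq.super} implies $E[Y_n'\mid Y_n]\le Y_n$, and thus $L_{Y_n'}\le L_{Y_n}$ by Fact~\ref{fact.order}(ii). Therefore
$$L_{X_n'}=\sum_kT_{nk}L_{Y_k}\ge\sum_kT_{nk}L_{Y_k'},$$
so the new model is consistent. This proves the claim.

By minimality and continuity in $\tau$, the inequality in \eqref{eq.spread} is an equality on $[0,1]$ for every $n$. Taking left derivatives, we obtain
\begin{align}
\label{eq.quantile}
Q_{X_n}=\sum_kT_{nk}Q_{Y_k}\quad\text{on }(0,1).
\end{align}

\emph{Step 3: Construction of the schedule.} Set
$$x_n(\tau):=Q_{X_n}(\tau),\qquad p_n(\tau):=Q_{Y_n}(\tau)-Q_{X_n}(\tau).$$
The inequalities $X_n+a_n\le Y_n\le X_n+b_n$ pass to quantiles, so $\p(\tau)\in\mathcal B$. Equation \eqref{eq.quantile} reads $\x(\tau)=\T(\x(\tau)+\p(\tau))$, and Lemma~\ref{lem.basic}(i) gives $\x(\tau)=\M\p(\tau)$. Thus $\p(\cdot)$ is an ordered schedule with mean powers $E[Y_n]-E[X_n]=E[P_n]$. By \eqref{eq.phi},
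\begin{align*}
\int_0^1r_n(\p(\tau))d\tau&=E[\log(u_n+Y_n)]-E[\log(u_n+X_n)]\\
&=E[\phi_n(X_n,P_n)].
\end{align*}
Since the extremal model lies in $\mathcal F$, the result follows.

(iii) Applying (i) to a constant optimal schedule gives a model with value $\max_{\mathcal B}\Phi$. By (ii), the value of any consistent model is at most $\int_0^1\Phi(\p(\tau))d\tau\le\max_{\mathcal B}\Phi$ for some schedule.
\end{proof}

\begin{remark}[Structure of optimal time sharing]
By (i) and (ii), every schedule is dominated by an ordered schedule with the same mean powers. Under Assumption~\ref{asmp.main}, one therefore never needs two time slots such that one user sees less interference in the first and another user sees less in the second. This holds for every nondecreasing utility of the mean rates, under any additional constraints on the mean powers.
\end{remark}

\subsection{Optimization algorithm and its guarantee}
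\label{sect.alg}
Fix $\delta\in(0,1]$, and let
$$\Lambda:=N+\mathrm{tr}\,\M,\qquad\kappa:=\frac{\delta}{1+\Lambda},\qquad q:=1+\frac\kappa2.$$
Let $J$ be the least integer with $q^J\ge2$ and $q^{-J}\M\bar\p\le\delta\bm u$. Define the grids
\begin{align}
\label{eq.grids}
\begin{aligned}
\mathcal P_n&:=\{q^{-j}\bar p_n\mid j=0,\ldots,J\},\\
\mathcal X_n&:=\{q^{j}(\M\bar\p)_n\mid j=-J,\ldots,J\}.
\end{aligned}
\end{align}
For all $n,k\in\mathcal N$, we introduce nonnegative variables $\mu_n(x,p)$ and $\nu_{nk}(x,x',p')$, where $(x,p)\in\mathcal X_n\times\mathcal P_n$ and $(x',p')\in\mathcal X_k\times\mathcal P_k$. The linear program is
\begin{align}
\label{eq.LP}\tag{LP}
\maximize\ \sum_nw_n\sum_{x,p}\phi_n(x,p)\mu_n(x,p)
\end{align}
subject to the following constraints for all values of the free indices:
\begin{align}
\nonumber
&\sum_{x,p}\mu_n(x,p)=1,\qquad\sum_x\nu_{nk}(x,x',p')=\mu_k(x',p'),\\
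\nonumber
&\sum_{x',p'}\nu_{nk}(x,x',p')=\sum_p\mu_n(x,p),\\
\label{eq.LPcons}
&\sum_kT_{nk}\sum_{x',p'}(x'+p')\nu_{nk}(x,x',p')\le x\sum_p\mu_n(x,p).
\end{align}

For $m\in\{0,\ldots,N\}$ and $\bm t\in\mathcal P_1\times\cdots\times\mathcal P_m$, let $V(\bm t)$ be the value of \eqref{eq.LP} with $\mathcal P_n$ replaced by $\{t_n\}$ for $n\le m$. Likewise, let $\Phi^\star(\bm t)$ be the value of Problem~\eqref{eq.P} with the additional constraints $p_n=t_n$ for $n\le m$.

\begin{lemma}
\label{lem.sandwich}
Under Assumption~\ref{asmp.main}, all these linear programs are feasible, and the following hold:
\begin{enumerate}
\item[(i)] $V(\bm t)\le\Phi^\star(\bm t)$; and
\item[(ii)] $\max_{t\in\mathcal P_{m+1}}V(\bm t,t)\ge(1+\delta)^{-2}\Phi^\star(\bm t)$ if $m<N$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take a feasible point of the linear program. The laws $\mu_n$ form a local model on the box in which the first $m$ powers are fixed to $\bm t$, and $\nu_{nk}$ couples $X_n$ with a copy of $(X_k,P_k)$. Let $Z=h(X_n)$ attain $L_{X_n}(\tau)$ in Fact~\ref{fact.order}(i). Multiplying \eqref{eq.LPcons} by $h(x)$ and summing over $x$ gives
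$$L_{X_n}(\tau)\ge\sum_kT_{nk}E_{\nu_{nk}}[h(X_n)Y_k]\ge\sum_kT_{nk}L_{Y_k}(\tau).$$
The model is thus consistent, and Theorem~\ref{thm.exact}(iii) applies.

(ii) Let $\p$ attain $\Phi^\star(\bm t)$. Round each $p_n$ up to $\hat p_n\in\mathcal P_n$, which leaves the first $m$ coordinates unchanged. Then $\p\le\hat\p\le q\p+q^{-J}\bar\p$, so $\x:=\M\hat\p$ satisfies
\begin{align}
\label{eq.round}
\bm u+\x\le(1+\delta)(\bm u+\M\p).
\end{align}
Let $\tilde\x:=\x+\kappa(\I+\M)\x$. Lemma~\ref{lem.basic}(iii) gives $\M\x\le\Lambda\x$, and hence
$$q^{-J}\M\bar\p\le\x\le\tilde\x\le(1+\delta)\x\le q^J\M\bar\p.$$
We can therefore round each $\tilde x_n$ down to $\hat x_n\in\mathcal X_n$ with $\tilde\x-\hat\x\le(q-1)\tilde\x\le\kappa\x$. It follows that
$$\T(\hat\x+\hat\p)\le\T(\tilde\x+\hat\p)=\x+\kappa\M\x=\tilde\x-\kappa\x\le\hat\x.$$
Thus the point masses at $(\hat x_n,\hat p_n)$, with their unique couplings, are feasible for the program defining $V(\bm t,\hat p_{m+1})$. The same construction works for any grid vector $\hat\p$, which proves the feasibility claim.

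By \eqref{eq.round} and $\hat\x\le(1+\delta)\x$,
$$\frac{\hat p_n}{u_n+\hat x_n}\ge(1+\delta)^{-2}\frac{p_n}{u_n+(\M\p)_n}.$$
The result follows because $\log(1+\sigma s)\ge\sigma\log(1+s)$ for $\sigma\in[0,1]$ and $s\ge0$.
\end{proof}

Algorithm~\ref{alg.main} uses Lemma~\ref{lem.sandwich} to fix the powers one at a time. It first rescales the instance so that $\Lambda$ is polynomially bounded.

\begin{algorithm}[t]
\small
\caption{for Problem \eqref{eq.P} under Assumption \ref{asmp.main}}
\label{alg.main}
\KwIn{Rational $\M,\bm u,\bar\p,\bm w$, and $\epsilon\in(0,1)$.}
$\delta=1/\lceil(3N+1)/\epsilon\rceil$\;
For each $n$, multiply $u_n$, $w_n$, and row $n$ of $\M$ by $\sigma_n=1/\max\{1,\delta M_{nn}\}$\;
Compute $\T$ and the grids \eqref{eq.grids} for the rescaled instance\;
Replace each cost coefficient of \eqref{eq.LP} by a rational lower bound within a factor $1+\delta$, and write $\tilde V$ for the resulting optimal values\;
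\For{$m=1,\ldots,N$}{
Choose $t_m\in\mathcal P_m$ maximizing $\tilde V(t_1,\ldots,t_m)$\;
}
\KwOut{$\p^\circ=(t_1,\ldots,t_N)$.}
\end{algorithm}

\begin{theorem}
\label{thm.fptas}
Under Assumption~\ref{asmp.main}, Algorithm~\ref{alg.main} is an FPTAS for Problem~\eqref{eq.P}. That is, for all rational data and $\epsilon\in(0,1)$, it returns $\p^\circ\in[\bm0,\bar\p]$ with
$$\Phi(\p^\circ)\ge(1-\epsilon)\max_{\p\in[\bm0,\bar\p]}\Phi(\p)$$
in time polynomial in the input length and $1/\epsilon$.
\end{theorem}
\begin{proof}
\emph{Rescaling.} The rescaled matrix satisfies Assumption~\ref{asmp.main} by Lemma~\ref{lem.basic}(ii), and its diagonal entries are at most $1/\delta$. Let $s_n$ be the signal-to-interference-plus-noise ratio of user $n$ in the rescaled instance, so that the original ratio is $\sigma_ns_n$. If $\sigma_n<1$, the rescaled diagonal entry is $1/\delta$. Then $s_n\le\delta$, and
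\begin{align*}
\sigma_n\log(1+s_n)&\le\log(1+\sigma_ns_n)\\
&\le\sigma_ns_n\le(1+\delta)\sigma_n\log(1+s_n).
\end{align*}
Hence the rescaled objective lies between $\Phi/(1+\delta)$ and $\Phi$.

\emph{Accuracy.} In the rescaled instance, $V/(1+\delta)\le\tilde V\le V$. Lemma~\ref{lem.sandwich} and the choice of $t_m$ give
\begin{align*}
\Phi^\star(t_1,\ldots,t_m)&\ge\tilde V(t_1,\ldots,t_m)\\
&\ge(1+\delta)^{-3}\Phi^\star(t_1,\ldots,t_{m-1}).
\end{align*}
Combining these $N$ inequalities with the rescaling bound, we see that $\p^\circ$ attains at least the fraction $(1+\delta)^{-(3N+1)}\ge1-(3N+1)\delta\ge1-\epsilon$ of the original optimum.

\emph{Running time.} After rescaling, $\Lambda\le N(1+1/\delta)$, and the ratios $(\M\bar\p)_n/u_n$ are unchanged. Therefore
$$J=O\left(\frac{N}{\delta^2}\log\left(2+\max_n\frac{(\M\bar\p)_n}{\delta u_n}\right)\right),$$
which is polynomial in the input length and $1/\epsilon$. The algorithm solves $N(J+1)$ linear programs, each with $O(N^2J^3)$ variables and constraints. Their coefficients are rational, have polynomial bit length, and are computable in polynomial time. The claim follows from the polynomial-time solvability of linear programming.
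\end{proof}

\begin{remark}[Max-min fairness with time sharing]
For nonnegative continuous concave functions $f_1,\ldots,f_N$ on a compact convex set, the method in \cite{grigoriadis01} maximizes $\min_nf_n$ within a factor $1-\epsilon$. It makes $O(N(\epsilon^{-2}+\log N))$ calls to a routine that maximizes nonnegative combinations of the $f_n$ with relative error $\Theta(\epsilon)$, and it returns a convex combination of the outputs. The proof of Theorem~\ref{thm.fptas} allows zero weights, so Algorithm~\ref{alg.main} is such a routine for the rates on the convex hull of $\mathcal R$. Under Assumption~\ref{asmp.main}, polynomially many calls thus yield a nearly optimal max-min fair schedule.
\end{remark}

By Lemma~\ref{lem.sufficient}(i), Theorem~\ref{thm.fptas} applies whenever $\M^2\le\M$. The constant in this condition is optimal.

\begin{proposition}
\label{prop.hard}
Let $\lambda>1$. Unless $\mathrm P=\mathrm{NP}$, Problem~\eqref{eq.P} restricted to positive matrices with $\M^2\le\lambda\M$ has no PTAS.
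\end{proposition}
\begin{proof}
See Appendix~\ref{app.hard}.
\end{proof}

\subsection{A low-complexity method for bracketing stationary points}
\label{sect.bracket}
The same order structure gives an iteration that costs $O(N^2)$ operations per step. Let $\bm\omega:=(w_n/u_n)_{n\in\mathcal N}$ and $\mathcal K:=[\bm0,\M\bar\p]\times[\bm0,\M^\tp\bm\omega]$. For interference levels and prices $(\x,\bm\pi)\in\mathcal K$, put $z_n:=u_n+x_n$ and
\begin{align*}
\psi_n&:=\med\{0,\ w_n/\pi_n-z_n,\ \bar p_n\},\\
\eta_n&:=\pi_n+w_n/z_n-w_n/(z_n+\psi_n),\\
H(\x,\bm\pi)&:=(\T(\x+\bm\psi),\ \T^\tp\bm\eta),
\end{align*}
where $w_n/0:=\infty$. We order $\mathcal K$ by declaring $(\x,\bm\pi)\preceq(\x',\bm\pi')$ if $\x\le\x'$ and $\bm\pi\ge\bm\pi'$.

\begin{proposition}
Under Assumption~\ref{asmp.main}, the iterates of $H$ started at $(\bm0,\M^\tp\bm\omega)$ and at $(\M\bar\p,\bm0)$ converge to the least and the greatest fixed point of $H$, respectively. The values $\p^-$ and $\p^+$ of $\bm\psi$ at these points are stationary for Problem~\eqref{eq.P}, and every stationary point $\p$ satisfies $\M\p^-\le\M\p\le\M\p^+$. If the two limits coincide, then $\p^-$ is the unique global solution.
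\end{proposition}
\begin{proof}
We have
\begin{align*}
x_n+\psi_n&=\med\{x_n,\ w_n/\pi_n-u_n,\ x_n+\bar p_n\},\\
\eta_n&=\med\left\{\pi_n,\ \frac{w_n}{z_n},\ \pi_n+\frac{w_n\bar p_n}{z_n(z_n+\bar p_n)}\right\}.
\end{align*}
Both are continuous. Along $\preceq$, the first is nondecreasing and the second is nonincreasing, so $H$ is order-preserving. It maps $\mathcal K$ into itself because $\bm0\le\x+\bm\psi\le(\I+\M)\bar\p$ and $\bm0\le\bm\eta\le(\I+\M^\tp)\bm\omega$. The starting points are the least and greatest elements of $\mathcal K$. Hence the iterates are monotone, enclose every fixed point, and converge to fixed points.

For a feasible $\p$, let $\bm z:=\bm u+\M\p$ and $d_n(\p):=w_n/z_n-w_n/(z_n+p_n)\in[0,\omega_n]$. Then
$$\partial\Phi/\partial p_n=w_n/(z_n+p_n)-(\M^\tp\bm d(\p))_n,$$
so $\p$ is stationary if and only if $\p=\bm\psi(\M\p,\M^\tp\bm d(\p))$. By Lemma~\ref{lem.basic}(i) for $\M$ and $\M^\tp$, a point $(\x,\bm\pi)$ is fixed by $H$ if and only if $\x=\M\bm\psi$ and $\bm\pi=\M^\tp\bm d(\bm\psi)$. Thus $\p\mapsto(\M\p,\M^\tp\bm d(\p))$ is a bijection from the stationary points onto the fixed points, and the remaining claims follow.
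\end{proof}

\section{Applications in cell-less networks}
\subsection{System model}
\label{sect.model}
Consider the uplink from $N$ single-antenna users to finitely many access points, each with $K$ antennas. The channels are independent across users, access points, and antennas. They are Rayleigh fading with variance $\beta_{an}$ between user $n$ and each antenna of access point $a$, and the noise has unit variance.

The access points apply conjugate beamforming with minimum mean-square error channel estimates, and there is no pilot contamination. Let $\gamma_{an}\in[0,\beta_{an}]$ be the variance of the estimate if $a$ serves $n$, and let $\gamma_{an}:=0$ otherwise. The association rule is arbitrary. With $\Gamma_n:=\sum_a\gamma_{an}>0$, the UatF bound \cite{marzetta16,ngo17} gives Problem~\eqref{eq.P} with
\begin{align}
\label{eq.cellless}
M_{nk}=\frac{\sum_a\gamma_{an}\beta_{ak}}{K\Gamma_n^2},\qquad u_n=\frac1{K\Gamma_n}.
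\end{align}

This model has nonconvex instances satisfying Assumption~\ref{asmp.main} for every number of antennas.

\begin{example}
\label{ex.nonconvex}
Let $K\ge1$. Take five users and five access points, indexed by $0,\ldots,4$. User $n$ has budget one and is served only by access point $n$, with perfect estimates. Let $\beta_{00}=\beta:=1/(4K+4)$ and $\beta_{nn}=\beta_{0n}=1$ for $n\ge1$, and let all other gains vanish. Then $\M=(\I+\bm E)/K$ with $\bm E\ge\bm0$ and $\bm E^2=\bm0$. Hence $\M^{-1}=K(\I-\bm E)$, and Assumption~\ref{asmp.main} holds by Lemma~\ref{lem.sufficient}(ii).

Let $w_0=1$ and $w_1=\cdots=w_4=w$. Along $\p=(1,t,t,t,t)$,
\begin{align*}
\Phi&=4w\log\left(1+\frac{Kt}{1+t}\right)+\log\left(1+\frac{K\beta}{1+\beta+4t}\right),\\
\frac{d\Phi}{dt}&=\frac{4K(w-\chi(t))}{(1+t)(1+(K+1)t)},
\end{align*}
where
$$\chi(t):=\frac{\beta(1+t)(1+(K+1)t)}{(1+\beta+4t)(5/4+4t)}.$$
We have $(\log\chi)'(1)\le1/2+1-32/21<0$. For $w=\chi(1)$, some $t<1$ therefore gives a strictly larger value than $t=1$. This remains true for slightly larger $w$, and then, by symmetry, all partial derivatives of $\Phi$ at full power are positive. Full power is thus a strict local maximizer that is not global.

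The mapping $\p\mapsto\bm r(\p)$ is continuous and injective, hence a homeomorphism of the box onto $\mathcal R$. A linear function consequently has a nonglobal local maximizer on $\mathcal R$, so $\mathcal R$ is nonconvex. A network of $m$ decoupled copies satisfies Assumption~\ref{asmp.main} and has at least $2^m$ local maximizers.
\end{example}

\subsection{Networks of arbitrary size}
We now place the users and access points in the plane. For two nodes $i$ and $j$ of either type at distance $d_{ij}$, let $g_{ij}:=(1+d_{ij})^{-\alpha}$, where $\alpha>2$.

\begin{assumption}
\label{asmp.geo}
There are positive constants $D_{\rm u},D_{\rm a},S,\theta$ and $\ell_1,\ldots,\ell_N$ such that:
\begin{enumerate}
\item[(a1)] every half-open axis-parallel unit square contains at most $D_{\rm u}$ users and at most $D_{\rm a}$ access points;
\item[(a2)] $\ell_ng_{an}/S\le\beta_{an}\le\ell_ng_{an}$ for all $a$ and $n$; and
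\item[(a3)] $\Gamma_n\ge\theta D_{\rm a}\ell_n$ for all $n$.
\end{enumerate}
\end{assumption}

The constant $S$ bounds the shadowing, and (a3) expresses uniform coverage. The factors $\ell_n$ are arbitrary, so user-specific attenuation, such as building penetration loss, is unrestricted.

\begin{theorem}
\label{thm.geo}
Let $C_\alpha:=2^{\alpha+3}\sum_{m\ge1}m^{1-\alpha}$. In the model \eqref{eq.cellless}, suppose that Assumption~\ref{asmp.geo} holds and that
$$KD_{\rm a}\ge C_\alpha^2S\theta^{-2}D_{\rm u}.$$
Then $\M^2\le\M$. Consequently, Theorems~\ref{thm.exact} and \ref{thm.fptas} apply for any number of users and access points, and for all budgets and weights.
\end{theorem}
\begin{proof}
Let $k$ range over a set of nodes with at most $D$ nodes per unit square. Tile the plane by unit squares with a corner at node $i$. The $m$th ring around $i$ has fewer than $8m$ squares, all at distance at least $m-1$ from $i$. Thus $\sum_kg_{ik}\le8D\sum_mm^{1-\alpha}$.

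The triangle inequality and convexity of $t\mapsto t^\alpha$ give $g_{ij}^{-1}\le2^{\alpha-1}(g_{ik}^{-1}+g_{kj}^{-1})$; i.e., $g_{ik}g_{kj}\le2^{\alpha-1}g_{ij}(g_{ik}+g_{kj})$. Summing over $k$ yields
\begin{align}
\label{eq.conv}
\sum_kg_{ik}g_{kj}\le C_\alpha Dg_{ij}.
\end{align}
Apply \eqref{eq.conv} once to the users $k$ and once to the access points $b$. With (a2), (a3), and $\gamma_{bk}\le\beta_{bk}$, we obtain
\begin{align*}
\sum_{k,b}\frac{\beta_{ak}\gamma_{bk}\beta_{bj}}{\Gamma_k^2}
&\le\frac{\ell_j}{\theta^2D_{\rm a}^2}\sum_{k,b}g_{ak}g_{kb}g_{bj}\\
&\le\frac{C_\alpha^2SD_{\rm u}}{\theta^2D_{\rm a}}\beta_{aj}\le K\beta_{aj}.
\end{align*}
Multiplying by $\gamma_{an}/(K^2\Gamma_n^2)$ and summing over $a$ gives $(\M^2)_{nj}\le M_{nj}$. Lemma~\ref{lem.sufficient}(i) completes the proof.
\end{proof}

The constant is crude, and for a given network it is better to test Assumption~\ref{asmp.main} directly. What the theorem establishes is that the number of antennas required per access point does not grow with the network.

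\begin{remark}[Failure of the convexity tests in large networks]
\label{rem.oldtests}
Suppose that Assumption~\ref{asmp.geo} holds and that $\M_l$ has a nonnegative quasi-inverse. Apply Lemma~\ref{lem.basic}(iii) to $\M_l$ with $k=l$ and $j\ne l$. Together with \eqref{eq.cellless} and \eqref{eq.conv}, this gives, for every user $n$,
$$0<\frac{M_{lj}}{(1+M_{ll})\bar p_l+u_l}\le\frac{M_{nj}}{u_n}\le\frac{C_\alpha\ell_j}{\theta}g_{nj}.$$
The first fraction involves only users $l$ and $j$, whereas $g_{nj}$ tends to zero with distance. For any fixed $K$ and budgets, both convexity tests therefore fail as soon as a third user is far enough away.
\end{remark}

\section{Summary}
With affine interference and per-user power constraints, a nonnegative quasi-inverse of the interference matrix suffices for an FPTAS, whether or not the rate region is convex. The reason is that consistent local distributions can always be realized, without loss of rate, by an ordered schedule. Under the propagation model of Sect.~IV, a constant ratio of antenna density to user density guarantees the condition in networks of any size. Our results do not cover power-dependent beamformers or instantaneous constraints that couple the powers of several users. We also leave open whether the running time can be made polynomial in $\log(1/\epsilon)$.

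\appendices
\section{Proof of Lemma \ref{lem.sufficient}}
\label{app.sufficient}
(i) From $\rho(\M)^2=\rho(\M^2)\le\rho(\M)$ we get $\rho(\M)\le1$. For $t\in(0,1)$, the quasi-inverse of $t\M$ is
$$\T_t=(\I-t^2\M^2)^{-1}(t\M-t^2\M^2)\ge\bm0,$$
and $\T_t=t\M-t\M\T_t\le\M$. Hence $(\I+t\M)^{-1}=\I-\T_t$ stays bounded as $t\uparrow1$. Any limit point is an inverse of $\I+\M$ and is at most $\I$.

(ii) The Z-matrix $\M^{-1}$ has a nonnegative inverse, so it is a nonsingular M-matrix. So is $\I+\M^{-1}$, and thus $\T=(\I+\M^{-1})^{-1}\ge\bm0$.

(iii) The case $N=1$ is trivial, so let $N\ge2$. By hypothesis, $\bm B_l:=(\I+\M_l)^{-1}\le\I$. Lemma~\ref{lem.basic}(i) gives $\rho(\I-\bm B_l)<1$, so $\Delta_l:=\det(\I+\M_l)>0$. Let $\Delta:=\det(\I+\M)$. By the matrix determinant lemma,
$$(\bar p_l\Delta_l)_{l\in\mathcal N}=\Delta\bar\p+\mathrm{adj}(\I+\M)\bm u.$$
Multiplying this positive vector by $\I+\M$ gives $\Delta((\I+\M)\bar\p+\bm u)>\bm0$, so $\Delta>0$.

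Put $\bm B:=(\I+\M)^{-1}$, $\bm v:=\bm B\bm u$, and $c_l:=1+v_l/\bar p_l=\Delta_l/\Delta>0$. The Sherman--Morrison formula gives
$$\bm B_l=\bm B-\frac{\bm v\bm e_l^\tp\bm B}{\bar p_lc_l},\qquad\bm e_l^\tp\bm B=c_l\bm e_l^\tp\bm B_l.$$
The second identity shows that the off-diagonal entries of $\bm B$ are nonpositive, and that $B_{nn}\le c_n\le1$ if $v_n\le0$. If $v_n>0$, the first identity with any $l\ne n$ gives $B_{nn}\le(\bm B_l)_{nn}\le1$. Thus $\bm B\le\I$.

(iv) Apply (ii) to each $\M_l$, and then apply (iii).\hfill$\square$

\section{Proof of Proposition \ref{prop.hard}}
\label{app.hard}
It is NP-hard to approximate the size of a maximum cut in a graph within any constant factor smaller than $17/16$ \cite{hastad01}. Take a graph without isolated vertices, with $m$ edges and maximum cut size $\mathrm{MC}\ge m/2$. Decreasing $\lambda$ if necessary, assume that it is rational. Let $c:=1-1/\lambda$, and let $U\ge2$ be an integer to be chosen. All constants implied by $O(\cdot)$ below are absolute.

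Create one user for each vertex $i$, and two users $e'$ and $e''$ for each ordered pair $e=(i,j)$ of adjacent vertices:
\begin{center}
\small
\begin{tabular}{c|ccc|l}
user&noise&budget&weight&interference\\\hline
$i$&$1/4$&$1/4$&$\deg i$&$0$\\
$e'$&$1/4$&$1$&$1$&$p_i$\\
$e''$&$U$&$U$&$2U$&$p_{e'}+p_i/\lambda+cp_j$
\end{tabular}
\end{center}
The only nonzero entries of $\M^2$ are $(\M^2)_{e''i}=1=\lambda M_{e''i}$. Hence $\M^2\le\lambda\M$ and $\M^3=\bm0$.

User $e''$ interferes with nobody, so it uses full power at an optimum. If $x_e\in[0,5/4]$ denotes its interference, its weighted rate is
$$2U\log\frac{2U+x_e}{U+x_e}=2U\log2-x_e+\frac{3x_e^2}{4U}+O(U^{-2}).$$
Let $y_e:=1/4+p_i+p_{e'}$ and $\bar x_e:=3/4+c(p_j-p_i)$, so that $x_e=\bar x_e+y_e-1$. For any vertex powers, $y_e$ ranges over a subinterval of $[1/4,3/2]$ that contains $1$.

The rate of $e'$ is $\log(4y_e)-\log(1+4p_i)$. Summed over $e$, the last terms cancel the weighted rates of the vertex users. The terms $c(p_j-p_i)$ cancel between opposite pairs. Therefore
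$$\Phi=\sum_e\left(2U\log2+\frac14+\log(4y_e)-y_e+\frac{3x_e^2}{4U}\right)+O\Big(\frac m{U^2}\Big).$$
On $[1/4,3/2]$ we have $\log y-y\le-1-\frac29(y-1)^2$, with equality at $y=1$. Also, $|x_e^2-\bar x_e^2|\le\frac94|y_e-1|$. It follows that
$$\max_{y_e}\left(\log y_e-y_e+\frac{3x_e^2}{4U}\right)=-1+\frac{3\bar x_e^2}{4U}+O(U^{-2}).$$
Next, $\sum_e\bar x_e^2=9m/8+2c^2\sum_{\{i,j\}}(p_i-p_j)^2$, where the last sum runs over the edges. That sum is convex in the vertex powers, so its maximum over their box is $\mathrm{MC}/16$. Altogether,
$$\max\Phi=A_Um+\frac{3c^2}{32U}\mathrm{MC}+O\Big(\frac m{U^2}\Big),$$
where $A_U:=4(U+1)\log2-3/2+27/(32U)$.

An estimate of $\max\Phi$ with relative error $O(\epsilon)$ thus determines $\mathrm{MC}$ up to an additive error $O(mc^{-2}(U^{-1}+\epsilon U^2))$. Choose first $U$ and then $\epsilon$, both depending only on $\lambda$, so that this error is below $m/100\le\mathrm{MC}/50$. Computing such an estimate is then NP-hard.

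It remains to make the matrix positive. The positive vectors
$$\bm\xi:=(\I+3\M+9\M^2)\bm1,\qquad\bm\zeta:=(\I+3\M+9\M^2)^\tp\bm1$$
satisfy $3\M\bm\xi\le\bm\xi$ and $3\M^\tp\bm\zeta\le\bm\zeta$, because $\M^3=\bm0$. Choose a rational $\sigma>0$ of polynomial bit length with $\sigma\bm\zeta^\tp\bm\xi\le1/3$ and $\sigma(\bm\zeta^\tp\bar\p)\bm\xi\le\epsilon\bm u$. Then $\tilde\M:=\M+\sigma\bm\xi\bm\zeta^\tp$ is positive, and
$$\tilde\M^2\le\lambda\M+\sigma\bm\xi\bm\zeta^\tp\le\lambda\tilde\M.$$
Replacing $\M$ by $\tilde\M$ reduces every rate by a factor of at most $1+\epsilon$. A PTAS applied to $\tilde\M$ would therefore provide the above estimate in polynomial time.\hfill$\square$

\end{document}
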